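\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp thresholds for low-order and query-based detection of an abnormal segment with a high-dimensional mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian method of Bardwell and Fearnhead finds abnormal segments in $d$ time series by integrating over a parameter that the affected series share. This integral becomes expensive as the dimension $q$ of the parameter grows, and we ask how far the expense can be avoided. We consider a given segment with Gaussian noise, a shared mean of known norm and unknown direction, and an affected proportion $d^{-\beta}$ with $1/2<\beta<1$. For $q=d^{o(1)}$ the exact Bayes factor attains the Ingster--Donoho--Jin detection boundary $\rho(\beta)$. Our main result is the exact boundary for separation by statistics that combine at most $J=d^{o(1)}$ series at a time, when $q$ is at least of order $J\log d$. It depends on $q$ and $J$ only through $q/J$. At a fixed signal strength $r>\rho(\beta)$, it follows that a bounded $J$ suffices if and only if $q=O(\log d)$. When $q/\log d\to\infty$ we also show that the number of statistical queries needed, at sampling accuracy, is $\{r/(r-\rho(\beta))\}^{(1+o(1))q/2}$. The lower bounds rest on no conjecture, but apply only to these two classes of method.
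\end{abstract}

\section{Introduction}

We study the computational cost of deciding whether a segment of a multiple time series is abnormal, when the abnormality affects only a small fraction of the series. Problems of this kind arise in the search for rare copy number variants, where each series comes from one individual and few individuals carry a given variant. The evidence in any one series is weak, so it has to be pooled.

The BARD method of \citet{BF} pools it by giving the affected series a common parameter, which is then integrated out. In their application this parameter is a scalar and the integral is cheap. They identify the integral as the one possible bottleneck of the method, since it would be costly for a parameter of higher dimension. Such a parameter arises whenever each series has several channels and the affected series change in the same unknown way. There is an obvious cheap alternative, which is to score each series separately and combine the scores, as the PASS method of \citet{Jeng} does. Our aim is to find what is lost by doing so, and how much work is needed to recover it.

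Suppose there are $d$ Gaussian series with $q$ channels each. A proportion $d^{-\beta}$ of them, with $1/2<\beta<1$, share a mean shift of unknown direction. Its squared norm, accumulated over the segment, is $2r\log d$. If the direction were known, detection would be possible for $r$ above the boundary $\rho(\beta)$ of \citet{Ingster} and \citet{DJ}. A routine argument shows that the exact Bayes factor still attains this boundary when $q=d^{o(1)}$. We give matching upper and lower bounds for two classes of substitute.

The first class consists of sums of arbitrary functions of at most $J$ series. For $J=d^{o(1)}$, and $q$ at least of order $J\log d$, we find the exact boundary at which such a statistic can separate normal from abnormal segments. Combining $J$ series at a time has precisely the effect of dividing the dimension by $J$. For fixed $r>\rho(\beta)$ and $\log d\ll q\leq d^{o(1)}$, the order required is an explicit constant times $q/\log d$. When $q\gg J\log d$, the critical squared norm is asymptotically
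\[
2\sqrt{\rho(\beta)\,q\log d/J}.
\]
The second class consists of adaptive algorithms that see only averages over the series, each up to its sampling error. For fixed $r>\rho(\beta)$ and $q\gg\log d$, we show that $\{r/(r-\rho(\beta))\}^{(1+o(1))q/2}$ such averages are necessary and sufficient.

Optimal detection of aligned sparse segments with scalar observations is well developed \citep{Jeng,CW,Fisch,Hu}, and there is no computational obstacle in that case. For $J=1$ our curve is the boundary for a sparse mixture of non-central chi-squared variables, and we do not claim this case as new. It falls within the framework of \citet{CaiWu}, and a boundary of the same type arises in \citet{MK}. Computational gaps are known for the related problem of submatrix detection \citep{MW}. The closest work is that of \citet{Ding} on sparse principal components. They trade running time against signal strength by searching over small subsets, and give low-degree lower bounds that match up to logarithmic factors. A recent preprint \citep{LDUB} turns that search into a separating polynomial, whose degree is optimal up to a subpolynomial factor. The whole of our phase diagram lies within a constant factor, so results of this accuracy cannot resolve it. To our knowledge the exact boundary for $J\geq2$ is new. Query lower bounds for Gaussian mixtures are given by \citet{DKS} and \citet{Fan}, among others, and our contribution there is the exact exponent.

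Several ideas in the proofs are borrowed. The first class is that of low coordinate degree functions \citep{Hopkins,Brennan,Kunisky}, and the notion of separation is from \citet{Bandeira}. Conditioning on an event that involves only the affected series, and passing to a balanced subset for the upper bound, both have analogues for subgraphs in \citet{DMW}. The main new step is a statistic whose variance can be controlled right down to the boundary.

Section \ref{sec:model} gives the model, and Section \ref{sec:inf} the two classes of method. Section \ref{sec:asym} contains the three theorems. In Section \ref{sec:res} we work out their consequences and compare the two costs, and in Section \ref{sec:disc} we describe what remains open.

\section{The Model}\label{sec:model}

The recursions in BARD use the data through the ratio of the abnormal to the normal marginal likelihood of each candidate segment. We therefore fix one segment, label its time points $1,\ldots,n$, and ask whether it is normal or abnormal.

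\subsection{Likelihood model}\label{sec:lik}

The observation from series $k$ at time $i$ is $Y_{i,k}\in\R^q$, where $q\geq2$. In a normal segment these are independent $N(0,I_q)$ vectors. In an abnormal segment each series is affected independently with probability
\[
\alpha=d^{-\beta},\qquad \tfrac12<\beta<1,
\]
and a common vector $\mu$ is added to every observation of the affected series.

Put $Z_k=n^{-1/2}\sum_iY_{i,k}$ and $\theta=n^{1/2}\mu$, and write $P_\theta=N(\theta,I_q)$. Then $Z_1,\ldots,Z_d$ are independent, with law $P_0$ in a normal segment and law
\[
Q_\theta=(1-\alpha)P_0+\alpha P_\theta
\]
in an abnormal one. The residuals about the segment means are independent of the $Z_k$ and have a fixed law. They act only as auxiliary randomness, so we work with the $Z_k$. We write $Pf$ for the integral of a function $f$ against a measure $P$.

\subsection{Signal strength}

Let $L=\log d$, and define $r>0$ by $\|\theta\|^2=2rL$. The prior $\pi$ for $\theta$ is uniform on the sphere of this radius. Subscripts $N$ and $A$ on probabilities and moments refer to a normal segment, and to an abnormal segment with $\theta\sim\pi$. All limits are as $d\to\infty$ with $\beta$ fixed. Other quantities may depend on $d$ unless we say that they are fixed.

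The Ingster--Donoho--Jin boundary is
\[
\rho(\beta)=\begin{cases}\beta-\frac12&\text{if }\frac12<\beta\leq\frac34,\\[2pt]
(1-\sqrt{1-\beta})^2&\text{if }\frac34<\beta<1.\end{cases}
\]
For fixed $r<\rho(\beta)$ the two error probabilities of any test sum to at least $1-o(1)$, even if $\theta$ is known \citep{Ingster,DJ}. We abbreviate $\rho(\beta)$ to $\rho$.

\section{Inference}\label{sec:inf}

Let $X_k(\theta)=\exp\{\ip{\theta}{Z_k}-\|\theta\|^2/2\}$. With the correct proportion and prior, the Bayes factor that BARD uses is
\begin{align}
\BF&=\int\prod_{k=1}^d\{1+\alpha(X_k(\theta)-1)\}\,\pi(\mathrm d\theta)\label{eq:int}\\
&=\sum_{B\subset\{1,\ldots,d\}}\alpha^{|B|}\int\prod_{k\in B}(X_k(\theta)-1)\,\pi(\mathrm d\theta).\label{eq:sum}
\end{align}
One might approximate it by keeping only the small subsets in \eqref{eq:sum}, or by evaluating the integrand in \eqref{eq:int} at a limited number of points. These two approaches motivate our two classes.

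\subsection{Statistics of low order}\label{sec:order}

A statistic has \emph{order} $J$ if it is a sum of square-integrable functions, each depending on at most $J$ of the $Z_k$. The functions are otherwise arbitrary. This covers truncations of \eqref{eq:sum}, $U$-statistics of order $J$ and polynomials of degree $J$. The exceedance counts from which higher criticism and PASS are built have order one.

We consider statistics $f$ with finite variance under both hypotheses. We say that $f$ \emph{separates} if
\[
\Var_Nf+\Var_Af=o\{(\E_Af-\E_Nf)^2\},
\]
with the two means distinct. By Chebyshev's inequality, thresholding $f$ then gives a consistent test. We say that $f$ \emph{fails} if instead
\[
(\E_Af-\E_Nf)^2=o(\Var_Nf+\Var_Af).
\]
Averaging a statistic over auxiliary randomness preserves its order and means, and cannot increase its variances. So randomised statistics are no more powerful than non-randomised ones.

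\subsection{Statistical queries}

The log-likelihood at any $\theta$ is a sum over series, as are its gradient and the quantities in an EM update. The following model, the VSTAT$(d)$ oracle of \citet{Feldman}, is an idealisation of algorithms built from such sums.

A \emph{query} is a measurable function $\phi:\R^q\to[0,1]$. Let $p$ be its expectation under the law of $Z_1$, which is $P_0$ or $Q_\theta$. A \emph{valid answer} is any number within $\max\{1/d,\sqrt{p(1-p)/d}\}$ of $p$. An algorithm may choose its queries adaptively and at random. It \emph{succeeds} if, whatever valid answers it receives, it classifies the segment correctly with probability at least $2/3$, both under $P_0$ and under every $Q_\theta$ with $\|\theta\|^2=2rL$. Let $M^*$ be the smallest number of queries with which an algorithm can succeed.

\section{Asymptotic Thresholds}\label{sec:asym}

We begin with the benchmark set by exact integration. The supporting lemmas for all three theorems are proved in the appendices.

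\begin{theorem}\label{thm:exact}
Fix $r>\rho$. There is $\zeta>0$ such that, if $q\leq d^\zeta$, then $\BF\to0$ in probability for a normal segment, and $\BF\to\infty$ in probability for an abnormal segment, whatever the direction of $\theta$.
\end{theorem}

\begin{proof}
Fix $r'\in(\rho,r)$, and take $\phi_u,p_0,\Delta_0$ and $c$ from Lemma \ref{lem:dir}. Put $\Delta=d^c\Delta_0$. By the usual volume argument there is a set of $e^{O(q)}$ unit vectors $u$ such that every unit vector has inner product at least $\sqrt{r'/r}$ with one of them. Reject normality if $d^{-1}\sum_k\phi_u(Z_k)>p_0+\Delta/2$ for some $u$ in this set.

By Bernstein's inequality, the false rejection probability for each $u$ is at most
\[
\exp[-d\Delta^2/\{8(p_0+\Delta)\}]\leq\exp(-d^c/16).
\]
The same bound holds for the probability of missing an abnormal segment, since then some $u$ in the set has $Q_\theta\phi_u\geq p_0+\Delta$. So both error probabilities vanish if $\zeta<c$. As $\BF$ is the likelihood ratio, for each $\epsilon>0$,
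\begin{align*}
{\Pr}_N(\BF>\epsilon)&\leq{\Pr}_N(\text{reject})+{\Pr}_A(\text{accept})/\epsilon\to0,\\
{\Pr}_A(\BF<1/\epsilon)&\leq{\Pr}_A(\text{accept})+{\Pr}_N(\text{reject})/\epsilon\to0.
\end{align*}
By rotation invariance, the law of $\BF$ does not depend on the direction of $\theta$.
\end{proof}

Thus ignorance of the direction does not move the boundary. For statistics of low order it does. For $r,\kappa>0$ and $z\geq1$ define
\begin{align*}
a(z)&=r(z-1)^2+\kappa(z-1-\log z),\\
b(z)&=r(2z-1)-\kappa\log(1+rz/\kappa),
\end{align*}
and
\begin{equation}\label{eq:beta}
\beta^*(r,\kappa)=\max_{z\geq1}\ \min\left\{1-a(z),\ \frac{1+b(z)-a(z)}2\right\}.
\end{equation}
Informally, $z$ indexes a level for the norm of the sum of $J$ of the $Z_k$. A set of $J$ affected series reaches that level with probability about $d^{-Ja(z)}$, and then has likelihood ratio about $d^{Jb(z)}$. The first term in \eqref{eq:beta} asks that such sets exist, and the second that they stand out from the fluctuations of the unaffected sets.

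\begin{theorem}\label{thm:order}
Let $J=d^{o(1)}$ be a positive integer and put $\kappa=q/(2J\log d)$. Assume that $1/\kappa$ and $r^2/\kappa$ are bounded.
\begin{itemize}
\item[(i)] If $\limsup\beta^*(r,\kappa)<\beta$, then every statistic of order $J$ fails.
\item[(ii)] If $\liminf\beta^*(r,\kappa)>\beta$, then some statistic of order $J$ separates. It can be chosen so that its law does not depend on the direction of $\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For a non-empty set $B$ of series, write
\[
S_B=\sum_{k\in B}Z_k,\qquad R_B=\frac{\|S_B\|^2}{|B|},\qquad \Lambda_B=\int\prod_{k\in B}X_k(\theta)\,\pi(\mathrm d\theta).
\]
Take $\delta>0$ with $\beta^*(r,\kappa)\leq\beta-2\delta$ for large $d$, and let $T_1,\ldots,T_J$ be the levels in Lemma \ref{lem:trunc}. Let $\mathcal E$ be the event that $R_B\leq T_{|B|}$ for every non-empty set $B$ of at most $J$ \emph{affected} series. That lemma and a union bound give $\Pr_A(\mathcal E^c)\leq\sum_{j\geq1}d^{-\delta j}\to0$.

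Let $f$ have order $J$, and suppose without loss of generality that $\E_Nf=0$. Its Hoeffding decomposition for a normal segment is $f=\sum_{1\leq|B|\leq J}f_B$. Here $f_B$ depends only on $(Z_k)_{k\in B}$ and integrates to zero against $P_0$ in each argument, and $\Var_Nf=\sum_B\E_Nf_B^2$.

Condition on $\theta$ and on which series are affected. If some $k\in B$ is unaffected, then $Z_k\sim P_0$ is independent of the other series, and $\mathcal E$ does not involve it. So $f_B\ind_{\mathcal E}$ has conditional mean zero. The remaining case, that all of $B$ is affected, has probability $\alpha^{|B|}$. Averaged over $\theta$, the vectors $(Z_k)_{k\in B}$ then have density $\Lambda_B$ relative to their normal law. Hence
\[
|\E_A(f_B\ind_{\mathcal E})|\leq\alpha^{|B|}\,\E_N\big(|f_B|\Lambda_B\ind\{R_B\leq T_{|B|}\}\big).
\]
Two applications of the Cauchy--Schwarz inequality, and then Lemma \ref{lem:trunc}, give
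\begin{align*}
\{\E_A(f\ind_{\mathcal E})\}^2
&\leq\Var_Nf\sum_{1\leq|B|\leq J}\alpha^{2|B|}\,\E_N\big(\Lambda_B^2\ind\{R_B\leq T_{|B|}\}\big)\\
&\leq C\,\Var_Nf\sum_{j\geq1}d^{-4\delta j}=o(\Var_Nf).
\end{align*}
Finally,
\[
{\Pr}_A(\mathcal E)\,\E_Af=\E_A(f\ind_{\mathcal E})+\E_A\{(f-\E_Af)\ind_{\mathcal E^c}\},
\]
and the square of the last term is at most $\Pr_A(\mathcal E^c)\Var_Af$. So $f$ fails.

(ii) The statistic is defined in \eqref{eq:f}. It has order at most $J$ and is rotation invariant. By Lemma \ref{lem:var}, $\E_Nf=0$, $\E_Af\to1$, and both variances tend to zero.
\end{proof}

The bound on $r^2/\kappa$ does not exclude stronger signals. Replacing each $Z_k$ by $cZ_k+\sqrt{1-c^2}\,\xi_k$, with $c\in(0,1)$ and independent $\xi_k\sim P_0$, scales $\theta$ by $c$. So separation at one signal strength implies separation at every larger one.

Our last theorem gives the exact exponent for the number of queries.

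\begin{theorem}\label{thm:sq}
Assume that $\liminf r>\rho$ and $r^2\log d/q\to0$. Then
\[
\log M^*=(1+o(1))\,\frac q2\log\frac r{r-\rho}.
\]
\end{theorem}

\begin{proof}
The right-hand side is of order $q/r$. By assumption $q/r\gg\sqrt{qL}$ and $q\gg L$, so terms of order $L+\log q$ are negligible.

For the lower bound, say that a query $\phi$ \emph{exposes} $\theta$ if $P_0\phi$ is not a valid answer under $Q_\theta$. Let $w$ be the supremum over queries of the prior probability of being exposed. Consider an algorithm with $M$ queries, and answer $P_0\phi$ whenever this is valid. Given the algorithm's random choices, its run under $Q_\theta$ is the same as its run under $P_0$ unless one of the queries in the latter run exposes $\theta$. For $\theta\sim\pi$ this has probability at most $Mw$. Success therefore requires $Mw\geq1/3$, and Lemma \ref{lem:expose} gives the bound.

For the upper bound, fix $r'\in(\rho,\liminf r)$, put $x=\sqrt{r'/r}$, and use the notation of Lemma \ref{lem:dir}. Query $\phi_u$ for $M$ independent uniform unit vectors $u$. Report an abnormal segment if some answer exceeds $p_0+\Delta_0$. This never happens under $P_0$.

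Suppose that $\ip u\theta\geq x\|\theta\|$, and let $\Delta=Q_\theta\phi_u-p_0\geq d^c\Delta_0$. The permitted error is at most $\Delta_0+\sqrt{\Delta/d}=o(\Delta)$, so every valid answer exceeds $p_0+\Delta_0$ for large $d$. The cosine between $u$ and $\theta$ has density at least $\frac12(1-y^2)^{(q-3)/2}$ at $y$. Integrating over $[x,x+1/q]$ shows that the cosine is at least $x$ with probability at least a constant times $(1-x^2)^{q/2}/q$. So $M=\lceil q^2(1-r'/r)^{-q/2}\rceil$ queries suffice. Now let $r'$ decrease to $\rho$.
\end{proof}

\section{Results}\label{sec:res}

\subsection{Signals on the scale of the detection boundary}

For fixed $r>\rho$, Lemma \ref{lem:beta} shows that the equation $\beta^*(r,\kappa)=\beta$ has a unique solution $\kappa^*\in(0,\infty)$.

\begin{corollary}\label{cor:fixed}
Fix $r>\rho$.
\begin{itemize}
\item[(i)] Suppose that $q/\log d\to\infty$, that $q=d^{o(1)}$, and that $J\sim cq/\log d$ for a constant $c>0$. If $c>1/(2\kappa^*)$ then some statistic of order $J$ separates. If $c<1/(2\kappa^*)$ then every such statistic fails.
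\item[(ii)] A statistic of bounded order can separate if and only if $q=O(\log d)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{thm:order} with $\kappa\to1/(2c)$. For (ii), if $q=O(L)$ we append coordinates of pure noise so that $q\sim CL$ for a constant $C$. We then apply Theorem \ref{thm:order}(ii) with a fixed $J>C/(2\kappa^*)$. If $q/L\to\infty$ along a subsequence and $J$ is bounded, then $\beta^*(r,\kappa)\to1/2$ along it, by Lemma \ref{lem:beta}(c). So Theorem \ref{thm:order}(i) applies along that subsequence.
\end{proof}

Table \ref{tab} shows the size of the effect. With only $10\log d$ channels, statistics of order one need about ten times the squared signal that the Bayes factor needs. Combining twenty series at a time still leaves a factor of more than two.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline\hline
Method&$J=1$&$J=2$&$J=5$&$J=20$&Bayes factor\\
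\hline
Critical $r$&1.01&0.72&0.47&0.26&0.10\\
\hline
\end{tabular}
\caption{Asymptotic thresholds for $\beta=0.6$ and $q\sim10\log d$. The first four entries solve $\beta^*(r,5/J)=0.6$.}\label{tab}
\end{table}

\subsection{Larger dimensions}

When $q$ is much larger than $J\log d$, the curve $\rho(\beta)$ reappears on a different scale.

\begin{corollary}\label{cor:large}
Suppose that $J=d^{o(1)}$, that $q/(J\log d)\to\infty$, and that
\[
\frac{J\|\theta\|^4}{4q\log d}\to r'\in[0,\infty).
\]
If $r'>\rho(\beta)$ then some statistic of order $J$ separates. If $r'<\rho(\beta)$ then every such statistic fails.
\end{corollary}

\begin{proof}
The displayed ratio equals $r^2/(2\kappa)$. Apply Lemma \ref{lem:beta}(c) and Theorem \ref{thm:order}.
\end{proof}

\subsection{Comparison of the two costs}

In the setting of Corollary \ref{cor:fixed}(i), the number of subsets of the critical size is $\exp\{(1+o(1))q/(2\kappa^*)\}$. So both classes have a cost that is exponential in $q$, with rates
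\[
\frac1{2\kappa^*}\quad\text{for subsets},\qquad \frac12\log\frac r{r-\rho}\quad\text{for queries}.
\]
Neither rate is always the smaller.

As $r\to\infty$, Lemma \ref{lem:beta} gives $\kappa^*\sim r^2/(2\rho)$. The rates are then asymptotic to $\rho/r^2$ and $\rho/(2r)$, so subsets are cheaper.

As $r$ decreases to $\rho$, queries are cheaper, because $\kappa^*=O(r-\rho)$. To see this, let $z$ be a maximiser in \eqref{eq:beta} at $\kappa^*$. Then $2\beta-1\leq r(2z-1)$, and as $\rho<2\beta-1$ this keeps $z$ away from $1$. Comparing \eqref{eq:beta} with its limit $\beta_0(r)$, defined in Appendix \ref{app:lower}, gives
\[
\kappa^*(z-1-\log z)/2\leq\beta_0(r)-\beta\leq r-\rho.
\]

For strong signals the difference can be very large. Take $q=d$, let $J\to\infty$ arbitrarily slowly, and take $r'>\rho$ in Corollary \ref{cor:large}. The remark after Lemma \ref{lem:var} gives a consistent test that uses $d^{(1+o(1))J}$ operations. Yet Theorem \ref{thm:sq} shows that $\log M^*$ is of order $\sqrt{Jd\log d}$. This is a natural instance of the extra power of examining several observations together, which \citet{FG} established for other problems.

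\section{Discussion}\label{sec:disc}

The integral that \citet{BF} single out as a bottleneck gives a real gain in power. For $q=d^{o(1)}$ it keeps the Bayes factor at the boundary for a known direction. Once $q/\log d\to\infty$, neither statistics of bounded order nor polynomially many queries in $d$ can match this at any fixed signal strength. In both classes we have found exactly how much is needed.

These are not lower bounds for all algorithms. Indeed the comparison above shows that each class is sometimes cheaper than the other. Theorem \ref{thm:order}(i) concerns the means and variances of a statistic, rather than every test that might be formed from it. Theorem \ref{thm:sq} concerns an oracle whose errors may be adversarial, so it does not directly cover quadrature with exact access to the sample. It is natural to conjecture that every consistent test needs time exponential in $q$ in the setting of Corollary \ref{cor:fixed}(i), but we have not proved this.

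We have also taken the segment, the affected proportion and the norm of the mean as known. This strengthens the lower bounds, but adaptive versions of the upper bounds would need further work. The exact boundary when $J$ is a positive power of $d$ remains open.

\appendix

\section{Lemma for Proof of Theorem \ref{thm:exact}}

For $\sqrt{2\beta-1}\leq t\leq1$ let $y(t)=\{(1+t^2)/2-\beta\}^{1/2}$. The derivative of $t-y(t)$ has the sign of $t^2-(4\beta-2)$. Hence
\begin{equation}\label{eq:rho}
\min_t\{t-y(t)\}=\sqrt\rho,
\end{equation}
and the minimum is attained at $t_0=\min\{1,\sqrt{4\beta-2}\}$, where $0<y(t_0)<t_0$.

\begin{lemma}[A single direction]\label{lem:dir}
Fix $r'>\rho$. For a unit vector $u$ let $\phi_u(Z)=\ind\{\ip uZ>t_0\sqrt{2L}\}$, and put $p_0=P_0\phi_u$ and $\Delta_0=\max\{1/d,\sqrt{p_0/d}\}$. There is $c>0$ such that, for large $d$,
\[
Q_\theta\phi_u-p_0\geq d^c\Delta_0\quad\text{whenever}\quad\ip u\theta\geq\sqrt{2r'L}.
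\]
\end{lemma}

\begin{proof}
Gaussian tail estimates give $p_0=d^{-t_0^2+o(1)}$, so $\Delta_0=\alpha\,d^{-y(t_0)^2+o(1)}$. They also give $P_\theta\phi_u\geq d^{-(t_0-\sqrt{r'})_+^2+o(1)}$. By \eqref{eq:rho}, $(t_0-\sqrt{r'})_+<y(t_0)<t_0$. The result follows because $Q_\theta\phi_u-p_0=\alpha(P_\theta\phi_u-p_0)$.
\end{proof}

\section{Lemmas for Proof of Theorem \ref{thm:order}(i)}\label{app:lower}

Define $\beta_0(r)$ to be $\frac12+r$ for $0\leq r\leq\frac14$, to be $1-(1-\sqrt r)^2$ for $\frac14\leq r\leq1$, and to be $1$ for $r\geq1$. This function is $1$-Lipschitz, and $\beta_0(r)-\beta$ has the sign of $r-\rho(\beta)$.

\begin{lemma}[Properties of the boundary]\label{lem:beta}
Let $\lambda=r/\kappa$, $g(z)=\lambda/(1+\lambda z)$ and $\gamma(z)=1-1/z$.
\begin{itemize}
\item[(a)] There is a unique $z^*\in(1,2)$ with $g(z^*)=\gamma(z^*)$. It satisfies $z^*-1\leq2\lambda$, and $g\geq\gamma$ on $[1,z^*]$. The maximum in \eqref{eq:beta} is attained in $[1,z^*]$.
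\item[(b)] The function $\beta^*$ is continuous. It is non-increasing in $\kappa$, and strictly decreasing in $\kappa$ wherever it is less than $1$.
\item[(c)] For fixed $r$, $\beta^*(r,\kappa)\to\beta_0(r)$ as $\kappa\to0$. If $\kappa\to\infty$ and $r^2/(2\kappa)\to r'\in[0,\infty)$, then $\beta^*(r,\kappa)\to\beta_0(r')$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $g-\gamma$ is strictly decreasing, positive at $1$ and negative at $2$. At its root, $z^*-1=z^*g(z^*)\leq2\lambda$. Differentiation gives $a'=\kappa(1+2\lambda z)\gamma$ and $b'=\kappa(1+2\lambda z)g$. So both terms in \eqref{eq:beta} decrease for $z>z^*$.

(b) Continuity holds because the maximum can be taken over $[1,2]$. For fixed $z$ and $r$, $b(z)$ is strictly decreasing in $\kappa$. Also $a(z)$ is strictly increasing in $\kappa$ unless $z=1$, in which case the first term in \eqref{eq:beta} equals $1$. Both monotonicity claims follow.

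(c) As $\kappa\to0$ we have $a(z)\to r(z-1)^2$ and $b(z)\to r(2z-1)$, uniformly on $[1,2]$. In this limit the first term in \eqref{eq:beta} decreases in $z$, the second has its maximum at $z=2$, and the first is at least the second exactly when $rz^2\leq1$. So the optimal $z$ is the point of $[1,2]$ nearest to $r^{-1/2}$, and the value is $\beta_0(r)$.

In the second limit $\lambda\to0$. By (a) we may take $z=1+\lambda y$ with $0\leq y\leq2$. Taylor expansion gives $a(z)\to r'y^2$ and $b(z)\to r'(2y+1)$, uniformly in $y$. These are the previous limits, with $r'$ and $1+y$ in place of $r$ and $z$.
\end{proof}

The next lemma rests on a classical bound for a ratio of Bessel functions \citep{Amos}. We include the short proof.

\begin{lemma}[Spherical integral]\label{lem:sphere}
Let $F(s)=\E e^{su_1}$, where $u$ is uniform on the unit sphere of $\R^q$. For $s,v\geq0$,
\[
\log F(s)\leq\frac{s^2}{2q(1+v)}+\frac q2\{v-\log(1+v)\}+\frac{1+v}2.
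\]
\end{lemma}

\begin{proof}
The function $x\mapsto F(\|x\|)=\E e^{\ip ux}$ equals its own Laplacian, so $F''+(q-1)F'/s=F$. By Cauchy--Schwarz, $(F')^2\leq FF''$. So $y=F'/F$ satisfies $y^2+(q-1)y/s\leq1$. Hence $y\leq x(s)$, where $x(s)\in[0,1)$ solves $(q-1)x=s(1-x^2)$. This $x(s)$ is the maximiser in
\[
\psi(s)=\max_{0\leq x<1}\left\{sx+\frac{q-1}2\log(1-x^2)\right\},
\]
so $\psi'(s)=x(s)$. As $\psi(0)=\log F(0)=0$, we get $\log F\leq\psi$. Now substitute the elementary bounds
\[
sx\leq\frac{s^2}{2q(1+v)}+\frac{q(1+v)x^2}2,\qquad
\log(1-x^2)\leq v-\log(1+v)-(1+v)x^2.\qedhere
\]
\end{proof}

\begin{lemma}[Truncated second moments]\label{lem:trunc}
Under the assumptions of Theorem \ref{thm:order}, suppose that $\beta^*(r,\kappa)\leq\beta-2\delta$. There are a constant $C$ and levels $T_j\in(0,\infty]$ such that, whenever $1\leq|B|=j\leq J$,
\[
(d\alpha)^jP_\theta^{\otimes j}(R_B>T_j)\leq d^{-\delta j},\qquad
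(d\alpha^2)^j\,\E_N\big(\Lambda_B^2\ind\{R_B\leq T_j\}\big)\leq Cd^{-4\delta j}.
\]
\end{lemma}

\begin{proof}
Put $\kappa_j=q/(2jL)\geq\kappa$, and form $a,b,\lambda,g,\gamma,z^*$ with $\kappa_j$ in place of $\kappa$. Then $\lambda=j\|\theta\|^2/q\leq r/\kappa$ is bounded, and $\beta^*(r,\kappa_j)\leq\beta-2\delta$ by Lemma \ref{lem:beta}(b). For $z\in[1,z^*]$ let $T=qz(1+\lambda z)$, and write $g=g(z)$ and $\gamma=\gamma(z)$.

Under $P_\theta^{\otimes j}$, the variable $R_B$ is chi-squared with $q$ degrees of freedom and non-centrality $\lambda q$. Hence
\begin{equation}\label{eq:mgf}
\log P_\theta^{\otimes j}e^{\gamma(R_B-T)/2}=\frac q2\{\log z+\lambda(z-1)-(z-1)(1+\lambda z)\}=-jLa(z).
\end{equation}
Also $\Lambda_B=e^{-\lambda q/2}F(\sqrt{\lambda qR_B})$, so Lemma \ref{lem:sphere} with $v=\lambda z$ gives
\begin{equation}\label{eq:lam}
\Lambda_B\leq C\,d^{jb(z)}e^{g(R_B-T)/2}.
\end{equation}

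If $a(z^*)\leq1-\beta+\delta$, take $z=z^*$ and $T_j=\infty$. Otherwise take the $z<z^*$ with $a(z)=1-\beta+\delta$, and put $T_j=T$. The first claim is trivial in the former case, and follows from \eqref{eq:mgf} and Markov's inequality in the latter.

In both cases $g(R_B-T)\leq\gamma(R_B-T)$ on the event $R_B\leq T_j$. Since $\Lambda_B$ is a function of $R_B$, whose law does not depend on the direction of $\theta$, \eqref{eq:mgf} and \eqref{eq:lam} give
\[
\E_N\big(\Lambda_B^2\ind\{R_B\leq T_j\}\big)=P_\theta^{\otimes j}\big(\Lambda_B\ind\{R_B\leq T_j\}\big)\leq C\,d^{j\{b(z)-a(z)\}}.
\]
Also in both cases $1-a(z)\geq\beta-\delta>\beta^*(r,\kappa_j)$. So the second term in \eqref{eq:beta} is at most $\beta-2\delta$, which means that $b(z)-a(z)\leq2\beta-1-4\delta$. This proves the second claim.
\end{proof}

\section{Lemmas for Proof of Theorem \ref{thm:order}(ii)}

Throughout this section we make the assumptions of Theorem \ref{thm:order}, and suppose that $\beta^*(r,\kappa)\geq\beta+\delta$ for a fixed $\delta>0$. We first construct the statistic.

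Let $z\in[1,z^*]$ attain the maximum in \eqref{eq:beta}. With $\lambda=r/\kappa$, put
\[
\nu=\frac{\|\theta\|^2}q=\frac\lambda J,\qquad \omega=\frac{z-1+\lambda z^2}J.
\]
Lemma \ref{lem:beta}(a) gives $\nu\leq\omega\leq6\nu$. Since $qJ\nu^2=2Lr^2/\kappa$, there is a constant $C_0$ such that
\begin{equation}\label{eq:size}
J\omega\leq C_0,\qquad qJ\omega^2\leq C_0L.
\end{equation}
Below, $C$ and $c$ denote positive constants that depend only on $C_0$.

Let $\chi(\gamma)=-\gamma-\log(1-\gamma)=\sum_{k\geq2}\gamma^k/k$. For $0\leq j\leq J$ define
\begin{align*}
I_0(j)&=\frac q2\{j\omega-\log(1+j\omega)\},\\
I_1(j)&=\frac q2\max_{0\leq\gamma<1}\left\{j\gamma\left(\omega-\frac\nu{1-\gamma}\right)-\chi(\gamma)\right\},
\end{align*}
and $D(j)=I_0(j)-2I_1(j)$. The function being maximised is concave. For $j\geq1$ its maximiser is $\gamma_j=1-1/z_j$, where $z_j\geq1$ solves
\begin{equation}\label{eq:zj}
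(z_j-1)/j+\nu z_j^2=\omega.
\end{equation}
Thus $z_j$ is non-decreasing in $j$, and $z_J=z<2$. Substitution gives $I_1(J)=JLa(z)$ and $D(J)=JL\{b(z)-a(z)\}$.

Let $\ell\in\{1,\ldots,J\}$ maximise $D(j)/j$. Since $\chi\geq0$, the ratio $I_1(j)/j$ is non-decreasing. Both terms in \eqref{eq:beta} are at least $\beta+\delta$ at $z$, so for $0\leq j\leq\ell$,
\begin{equation}\label{eq:bal}
I_1(j)\leq j(1-\beta-\delta)L,\qquad D(\ell)-D(j)\geq(\ell-j)(2\beta-1+2\delta)L.
\end{equation}
Put $c_j=\gamma_j/j$. By \eqref{eq:zj}, $c_j=\omega/z_j-\nu z_j$ and $0\leq z_\ell-z_j\leq(\ell-j)\omega$. So for $1\leq j\leq\ell$,
\begin{equation}\label{eq:cj}
0\leq c_j\leq\omega,\qquad|c_j-c_\ell|\leq2\omega^2(\ell-j).
\end{equation}

Fix a small $\epsilon>0$, to be chosen in Lemma \ref{lem:var}, and let $\eta=\epsilon L/\omega$. For a collection $B$ of vectors with sum $S_B$, write
\[
e(B)=\|S_B\|^2-q|B|(1+\omega|B|).
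\]
Call a collection $K$ of $\ell$ vectors \emph{regular} if, for all $B\subset K$,
\[
|e(B)|\leq\eta|B|\qquad\text{and}\qquad|e(K)-e(K\setminus B)|\leq3\eta|B|.
\]
Regularity asks that the members of $K$ contribute evenly to the norm of their sum. Our kernel is the bounded, symmetric and rotation-invariant function
\[
h(K)=\exp\{I_1(\ell)+c_\ell\,e(K)/2\}\,\ind\{K\text{ is regular}\}.
\]
Choose $\ell$ disjoint groups, each of $m=\lfloor d/\ell\rfloor$ series. Let $\hat P_g$ be the empirical measure of the $Z_k$ in group $g$. The statistic is
\begin{equation}\label{eq:f}
f=\alpha^{-\ell}\Big\{\bigotimes_{g=1}^\ell(\hat P_g-P_0)\Big\}h.
\end{equation}

\begin{lemma}[First moment]\label{lem:first}
For every fixed $\epsilon>0$, $P_\theta^{\otimes\ell}h\to1$.
\end{lemma}

\begin{proof}
As in \eqref{eq:mgf}, $\exp\{I_1(\ell)+c_\ell e(K)/2\}$ is a probability density relative to $P_\theta^{\otimes\ell}$. So $P_\theta^{\otimes\ell}h$ is the probability that $K$ is regular under the tilted law.

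Under that law the $Z_k$ are jointly Gaussian, each with mean $z_\ell\theta$. The $q$ coordinates are independent. Within a coordinate, the covariance matrix across $k$ is $I+(z_\ell-1)\one\one^T/\ell$, whose eigenvalues are at most $2$. By \eqref{eq:zj},
\[
\E\ip{Z_k}{Z_{k'}}=q(\ind\{k=k'\}+\omega),
\]
so each $e(B)$ has mean zero.

For non-empty $B,B'\subset K$, let $W=S_B/\sqrt{|B|}$ and $W'=S_{B'}/\sqrt{|B'|}$. Their coordinates have variance at most $2$, and their means have squared norm at most $4\ell\nu q\leq4C_0q$. Thus $\ip W{W'}-\E\ip W{W'}$ is a sum of $q$ independent, centred and uniformly sub-exponential variables, plus a centred Gaussian variable with variance at most $Cq$. Bernstein's inequality gives
\[
\Pr\big(|\ip W{W'}-\E\ip W{W'}|>x\big)\leq4\exp\{-c\min(x^2/q,x)\}.
\]
We may assume $\epsilon\leq1$. Take $B'=B$ and $x=\eta$. By \eqref{eq:size}, the probability that $|e(B)|>\eta|B|$ for some $B$ is at most $2^{\ell+2}d^{-c\epsilon^2\ell}\to0$.

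Next take $B=\{k\}$, $B'=K$ and $x=\eta/\sqrt\ell$. The probability that $|\ip{Z_k}{S_K}-q(1+\ell\omega)|>\eta$ for some $k$ is at most $4\ell d^{-c\epsilon^2}$, which vanishes because $\ell=d^{o(1)}$. Outside these two events $K$ is regular, since
\[
e(K)-e(K\setminus B)=2\sum_{k\in B}\{\ip{Z_k}{S_K}-q(1+\ell\omega)\}-e(B).\qedhere
\]
\end{proof}

The variance of $f$ depends on how two copies of the kernel interact when they overlap. Let $K$ and $K'$ each consist of $\ell$ vectors. They share $i_1$ vectors with law $P_\theta$ and $i_2$ vectors with law $P_0$. Each has $i_3$ further vectors of its own with law $P_0$, and its remaining vectors are also its own and have law $P_\theta$. All the distinct vectors are independent. Write $V(i_1,i_2,i_3)=\E\{h(K)h(K')\}$ and $i=i_1+i_2+i_3$.

\begin{lemma}[Overlap bound]\label{lem:overlap}
For all $i_1,i_2,i_3\geq0$ with $i\leq\ell$,
\[
\log V(i_1,i_2,i_3)\leq\big\{i_1(1-\beta-\delta)-(i_2+i_3)(2\beta-1+2\delta)+C\epsilon i\big\}L.
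\]
\end{lemma}

\begin{proof}
Let $H\subset K$ and $H'\subset K'$ consist of the vectors with law $P_\theta$. Each has size $j=\ell-i_2-i_3$. Put $O=H\cap H'$, $U=H\setminus O$ and $U'=H'\setminus O$, and let $j_*=|H\cup H'|=2j-i_1$. Define
\[
\Xi=\frac{\gamma_j}{j_*}\big\{e(H)+e(H')-e(O)+e(U)+e(U')\big\}.
\]
If $j=0$ we set $\Xi=0$ and read $i_1I_1(j)/j$ as zero.

\emph{Step 1: replacing the exponent.} We show that, if $K$ and $K'$ are regular, then
\begin{equation}\label{eq:s1}
|\Xi-c_\ell\{e(K)+e(K')\}|\leq C\epsilon iL.
\end{equation}
If $j=0$ then $i=\ell$, and the left-hand side is at most $2\omega\eta\ell=2\epsilon iL$. So let $j\geq1$. Each of $H$ and $U$ omits at most $i$ members of $K$, so $e(H)$ and $e(U)$ are within $3\eta i$ of $e(K)$. The same holds for $H'$, $U'$ and $K'$, and $|e(O)|\leq\eta i$. As $\gamma_j/j_*\leq\omega$, it follows that $\Xi$ is within $13\epsilon iL$ of $(2\gamma_j/j_*)\{e(K)+e(K')\}$.

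Now $2\gamma_j/j_*=c_j(1+i_1/j_*)$. Since $\ell\leq j_*+i$ and $i_1\leq j_*$, we have $\ell i_1/j_*\leq2i$. So \eqref{eq:size} and \eqref{eq:cj} give
\[
\ell\,|2\gamma_j/j_*-c_\ell|\leq2\ell\omega^2i+2\omega i\leq C\omega i.
\]
Together with $|e(K)|+|e(K')|\leq2\eta\ell$, this proves \eqref{eq:s1}.

\emph{Step 2: the affected vectors.} We show that
\begin{equation}\label{eq:s2}
\log\E e^{\Xi/2}\leq-2I_1(j)+i_1I_1(j)/j.
\end{equation}
This is trivial for $j=0$. Otherwise, index vectors and matrices by $H\cup H'$, let $\mathbf s=\one_U-\one_{U'}$, and put
\[
\Gamma=\frac{\gamma_j}{j_*}(\one\one^T+\mathbf s\mathbf s^T).
\]
The second term is chosen so that the $U\times U'$ block of $\Gamma$ vanishes. Comparing blocks shows that
\[
\Xi=\sum_{k,k'}\Gamma_{kk'}\big[\ip{Z_k}{Z_{k'}}-q(\ind\{k=k'\}+\omega)\big].
\]
The vectors $\one$ and $\mathbf s$ are orthogonal. So $\Gamma\one=\gamma_j\one$, and the only other eigenvalue that can be non-zero is $\sigma\gamma_j$, where $\sigma=2(j-i_1)/j_*\leq1$. The moment generating function of a Gaussian quadratic form gives
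\begin{align*}
\log\E e^{\Xi/2}
&=\frac q2\big\{\nu\one^T\Gamma(I-\Gamma)^{-1}\one-\log\det(I-\Gamma)-\mathrm{tr}\,\Gamma-\omega\one^T\Gamma\one\big\}\\
&=-\frac q2\left\{j_*\gamma_j\left(\omega-\frac\nu{1-\gamma_j}\right)-\chi(\gamma_j)-\chi(\sigma\gamma_j)\right\}.
\end{align*}
The power series for $\chi$ gives $\chi(\sigma\gamma_j)\leq\sigma^2\chi(\gamma_j)$. Also $4j(j-i_1)\leq j_*^2$, so $\sigma^2\leq(j-i_1)/j$ and $1+\sigma^2\leq j_*/j$. The last display is therefore at most $-(j_*/j)I_1(j)$, which is \eqref{eq:s2}.

\emph{Step 3: the unaffected vectors.} We show that
\begin{equation}\label{eq:s3}
\Pr(K\text{ is regular}\mid H,H')\leq\exp\{I_0(j)-I_0(\ell)+C\epsilon iL\}.
\end{equation}
Let $\Psi(B)$ be the average of $\prod_{k\in B}X_k(\vartheta)$ over $\vartheta\sim N(0,\omega I_q)$. A Gaussian integral gives
\[
\log\Psi(B)=I_0(|B|)+\frac{\omega\,e(B)}{2(1+\omega|B|)}.
\]
The vectors in $K\setminus H$ have law $P_0$, so $\E\{\Psi(K)/\Psi(H)\mid H,H'\}=1$. If $K$ is regular then
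\[
\log\frac{\Psi(K)}{\Psi(H)}\geq I_0(\ell)-I_0(j)-\frac{3\omega\eta i}2-\frac{\omega^2i\,\eta\ell}2.
\]
Markov's inequality and \eqref{eq:size} give \eqref{eq:s3}.

By \eqref{eq:s1}, $h(K)h(K')\leq\exp\{2I_1(\ell)+\Xi/2+C\epsilon iL\}\,\ind\{K\text{ is regular}\}$. As $\Xi$ depends only on $H$ and $H'$, \eqref{eq:s2} and \eqref{eq:s3} give
\[
\log V(i_1,i_2,i_3)\leq i_1I_1(j)/j-\{D(\ell)-D(j)\}+C\epsilon iL.
\]
The result now follows from \eqref{eq:bal}.
\end{proof}

\begin{lemma}[Means and variances]\label{lem:var}
For a sufficiently small fixed $\epsilon$, the statistic \eqref{eq:f} satisfies $\E_Nf=0$, $\E_Af\to1$ and $\Var_Nf+\Var_Af\to0$.
\end{lemma}

\begin{proof}
Choose $\epsilon$ so that $C\epsilon\leq\delta/2$ in Lemma \ref{lem:overlap}. Then
\begin{equation}\label{eq:V}
V(i_1,i_2,i_3)\leq(d\alpha)^{i_1}(d\alpha^2)^{i_2}d^{-\delta i/2}.
\end{equation}
We use the following standard fact. If the $Z_k$ are independent with law $Q$, and $B$ is a set of groups, then for any bounded function $G$ of $|B|$ vectors,
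\begin{equation}\label{eq:U}
\E\Big[\Big\{\bigotimes_{g\in B}(\hat P_g-Q)\Big\}G\Big]^2\leq m^{-|B|}\,Q^{\otimes|B|}G^2.
\end{equation}
Indeed, the quantity in square brackets is an average of $m^{|B|}$ uncorrelated copies of $G$ centred in each argument, and centring cannot increase the second moment.

For a normal segment $\E_Nf=0$. Since $m=d^{1-o(1)}$, \eqref{eq:V} and \eqref{eq:U} give
\[
\Var_Nf\leq(m\alpha^2)^{-\ell}V(0,\ell,0)\leq(d^{1-\delta/2}/m)^\ell\to0.
\]

For an abnormal segment we may fix $\theta$, by rotation invariance. Write $\hat P_g-P_0=\alpha(P_\theta-P_0)+(\hat P_g-Q_\theta)$ and expand, to get
\[
f=\sum_{B\subset\{1,\ldots,\ell\}}\alpha^{-|B|}\Big\{\bigotimes_{g\in B}(\hat P_g-Q_\theta)\Big\}h_B.
\]
Here $h_B$ is $h$ integrated against $P_\theta-P_0$ in each argument outside $B$. The terms with $B\neq\emptyset$ have mean zero and are uncorrelated. So $\E_Af=h_\emptyset$, and
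\[
|h_\emptyset-P_\theta^{\otimes\ell}h|\leq\sum_{i_3\geq1}\binom\ell{i_3}V(0,0,i_3)^{1/2}\leq(1+d^{-\delta/4})^\ell-1\to0.
\]
By Lemma \ref{lem:first}, $\E_Af\to1$.

Now suppose that $i_1$ of the arguments of $h_B$ have law $P_\theta$ and the other $i_2=|B|-i_1$ have law $P_0$. Minkowski's inequality and \eqref{eq:V} show that, for large $d$,
\[
\E h_B^2\leq\Big\{\sum_{i_3\geq0}\binom{\ell-|B|}{i_3}V(i_1,i_2,i_3)^{1/2}\Big\}^2\leq2(d\alpha)^{i_1}(d\alpha^2)^{i_2}d^{-\delta|B|/2}.
\]
As $Q_\theta\leq\alpha P_\theta+P_0$, it follows that $Q_\theta^{\otimes|B|}h_B^2\leq2(2\alpha^2d^{1-\delta/2})^{|B|}$. By \eqref{eq:U},
\[
\Var_Af\leq2\sum_{B\neq\emptyset}(2d^{1-\delta/2}/m)^{|B|}=2\big\{(1+2d^{1-\delta/2}/m)^\ell-1\big\}\to0.\qedhere
\]
\end{proof}

The integrals against $P_0$ in \eqref{eq:f} need not be evaluated. In each factor we may replace $P_0$ by the empirical measure of $m$ fresh simulated draws from it. This leaves the means unchanged and replaces $Q$ by $Q+P_0$ on the right of \eqref{eq:U}, so both variances still vanish. The resulting test uses $(2m)^\ell$ evaluations of $h$, and so at most $q\,d^{(1+o(1))J}$ operations.

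\section{Lemma for Proof of Theorem \ref{thm:sq}}

We use the hypercontractive inequality of \citet{Nelson}. Let $\xi$ and $\xi'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I_q$, and let $1<u\leq v$ satisfy $\varrho^2(v-1)\leq u-1$. Then
\[
\|\E\{G(\xi')\mid\xi\}\|_v\leq\|G(\xi')\|_u
\]
for every bounded measurable $G$. To obtain a sharp bound on the sphere, we apply this with a Gaussian prior whose typical norm is smaller than $\|\theta\|$.

\begin{lemma}[Exposed directions]\label{lem:expose}
Under the assumptions of Theorem \ref{thm:sq}, uniformly over queries $\phi$,
\[
\log\pi(\phi\text{ exposes }\theta)\leq-(1-o(1))\,\frac q2\log\frac r{r-\rho}.
\]
\end{lemma}

\begin{proof}
Let $p_0=P_0\phi$. Replacing $\phi$ by $1-\phi$ if necessary, assume that $p_0\leq1/2$. Define $t\in(0,1]$ by $d^{-t^2}=\max(p_0,1/d)$. For large $d$, $p=Q_\theta\phi$ lies in $[p_0/2,3/4]$, so $p(1-p)\geq p_0/8$. Hence if $\phi$ exposes $\theta$ then
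\[
\alpha|P_\theta\phi-p_0|>\tfrac13d^{-(1+t^2)/2}.
\]
The right-hand side exceeds $\alpha p_0$ for large $d$, because $\beta>1/2$. So an exposed $\theta$ satisfies
\[
P_\theta\phi>g,\qquad\text{where }g=\tfrac13d^{\beta-(1+t^2)/2}.
\]

Let $c=1-\rho/r$, which is bounded away from zero. Let $\tau^2=2crL/q$ and $\vartheta\sim N(0,\tau^2I_q)$. Our assumptions give $\tau\to0$ and $q\tau^4=o(L)$. Consider the event
\[
\mathcal S=\left\{\frac1c\leq\frac{\|\vartheta\|^2}{q\tau^2}\leq\frac1c+\frac1{qd^2}\right\}.
\]
The chi-squared density and Stirling's formula give
\[
\log\Pr(\mathcal S)\geq-\frac q2\left(\frac1c-1+\log c\right)-O(L+\log q).
\]
On $\mathcal S$, the vector $\vartheta$ is within distance $d^{-2}$ of its radial projection onto the sphere of radius $\sqrt{2rL}$. That projection has law $\pi$ and is independent of $\mathcal S$. The map $\theta\mapsto P_\theta\phi$ is $1$-Lipschitz, and $d^{-2}\leq g/2$ for large $d$. So
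\begin{equation}\label{eq:shell}
\pi(\phi\text{ exposes }\theta)\Pr(\mathcal S)\leq\Pr(P_\vartheta\phi>g/2).
\end{equation}

Fix a small $\epsilon>0$. If $t^2<2\beta-1-\epsilon$ then $g>1$ for large $d$, and nothing is exposed. Otherwise define positive numbers $t_\epsilon$ and $y_\epsilon$ by
\[
t_\epsilon^2=t^2-2\epsilon,\qquad y_\epsilon^2=(1+t^2)/2-\beta+\epsilon.
\]
Then $g/2\geq d^{-y_\epsilon^2}$ for large $d$. By \eqref{eq:rho} and uniform continuity, $t_\epsilon>y_\epsilon$ and $(t_\epsilon-y_\epsilon)^2\geq\rho-\epsilon'$, where $\epsilon'$ does not depend on $t$ and tends to zero with $\epsilon$.

Let $\tilde p=\E P_\vartheta\phi$, which is the mean of $\phi$ under $N(0,(1+\tau^2)I_q)$. For fixed $s>1$ and small $\tau$, the $s$th moment under $P_0$ of the likelihood ratio of this law to $P_0$ is
\[
\big[(1+\tau^2)^{s-1}\{1-(s-1)\tau^2\}\big]^{-q/2}=\exp\{O(q\tau^4)\}=d^{o(1)}.
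\]
H\"older's inequality with $s=1/\epsilon$ therefore gives $\tilde p\leq p_0^{1-\epsilon}d^{o(1)}\leq d^{-t_\epsilon^2}$ for large $d$.

Now apply Nelson's inequality with $\xi=\vartheta/\tau$ and $\xi'=(\vartheta+W)/\sqrt{1+\tau^2}$, where $W\sim P_0$ is independent of $\vartheta$, and with $G(\xi')=\phi(\vartheta+W)$. Here $\varrho^2\leq\tau^2$, so we may take $u=t_\epsilon/y_\epsilon$ and $v=1+(u-1)/\tau^2$. As $0\leq\phi\leq1$, we get $\|P_\vartheta\phi\|_v\leq\tilde p^{1/u}\leq d^{-t_\epsilon y_\epsilon}$. By Markov's inequality,
\[
\log\Pr(P_\vartheta\phi>g/2)\leq-vLy_\epsilon(t_\epsilon-y_\epsilon)\leq-\frac{L(t_\epsilon-y_\epsilon)^2}{\tau^2}\leq-\frac{q(\rho-\epsilon')}{2cr}.
\]
Since $\rho/(cr)=1/c-1$, substitution in \eqref{eq:shell} gives
\[
\log\pi(\phi\text{ exposes }\theta)\leq\frac q2\log c+\frac{\epsilon'q}{2cr}+O(L+\log q).
\]
The first term is of order $q/r$, the last is $o(q/r)$, and $\epsilon'$ can be made arbitrarily small.
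\end{proof}

\begin{thebibliography}{99}

\bibitem[Amos(1974)]{Amos}
Amos, D.~E. (1974). Computation of modified Bessel functions and their ratios. {\em Mathematics of Computation}, 28:239--251.

\bibitem[arXiv:2612.43765(2027)]{LDUB}
arXiv:2612.43765 (2027). Low-degree upper bounds in statistical testing. Preprint.

\bibitem[Bandeira et~al.(2022)]{Bandeira}
Bandeira, A.~S., El~Alaoui, A., Hopkins, S.~B., Schramm, T., Wein, A.~S., and Zadik, I. (2022). The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. In {\em Advances in Neural Information Processing Systems}, 35.

\bibitem[Bardwell and Fearnhead(2014)]{BF}
Bardwell, L. and Fearnhead, P. (2014). Bayesian detection of abnormal segments in multiple time series. arXiv:1412.5565.

\bibitem[Brennan et~al.(2021)]{Brennan}
Brennan, M., Bresler, G., Hopkins, S.~B., Li, J., and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. In {\em Conference on Learning Theory}.

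\bibitem[Cai and Wu(2014)]{CaiWu}
Cai, T.~T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. {\em IEEE Transactions on Information Theory}, 60:2217--2232.

\bibitem[Chan and Walther(2015)]{CW}
Chan, H.~P. and Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. {\em The Annals of Statistics}, 43:1865--1895.

\bibitem[Dhawan et~al.(2023)]{DMW}
Dhawan, A., Mao, C., and Wein, A.~S. (2023). Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.

\bibitem[Diakonikolas et~al.(2016)]{DKS}
Diakonikolas, I., Kane, D.~M., and Stewart, A. (2016). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. arXiv:1611.03473.

\bibitem[Ding et~al.(2019)]{Ding}
Ding, Y., Kunisky, D., Wein, A.~S., and Bandeira, A.~S. (2019). Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.

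\bibitem[Donoho and Jin(2004)]{DJ}
Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\em The Annals of Statistics}, 32:962--994.

\bibitem[Fan et~al.(2018)]{Fan}
Fan, J., Liu, H., Wang, Z., and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

\bibitem[Feldman and Ghazi(2017)]{FG}
Feldman, V. and Ghazi, B. (2017). On the power of learning from $k$-wise queries. In {\em Innovations in Theoretical Computer Science}.

\bibitem[Feldman et~al.(2017)]{Feldman}
Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. {\em Journal of the ACM}, 64(2).

\bibitem[Fisch et~al.(2019)]{Fisch}
Fisch, A.~T.~M., Eckley, I.~A., and Fearnhead, P. (2019). Subset multivariate collective and point anomaly detection. arXiv:1909.01691.

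\bibitem[Hopkins(2018)]{Hopkins}
Hopkins, S.~B. (2018). {\em Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.

\bibitem[Hu et~al.(2021)]{Hu}
Hu, S., Huang, J., Chen, H., and Chan, H.~P. (2021). Likelihood scores for sparse signal and change-point detection. arXiv:2105.07137.

\bibitem[Ingster(1997)]{Ingster}
Ingster, Y.~I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. {\em Mathematical Methods of Statistics}, 6:47--69.

\bibitem[Jeng et~al.(2013)]{Jeng}
Jeng, X.~J., Cai, T.~T., and Li, H. (2013). Simultaneous discovery of rare and common segment variants. {\em Biometrika}, 100:157--172.

\bibitem[Kunisky(2024)]{Kunisky}
Kunisky, D. (2024). Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

\bibitem[Ma and Wu(2015)]{MW}
Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. {\em The Annals of Statistics}, 43:1089--1116.

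\bibitem[Moryoussef and Kipnis(2026)]{MK}
Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

\bibitem[Nelson(1973)]{Nelson}
Nelson, E. (1973). The free Markoff field. {\em Journal of Functional Analysis}, 12:211--227.

\end{thebibliography}
\end{document}
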